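# A short proof of the universality of kernel-based investment strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of the theorem of Györfi, Lugosi, and Udina that the moving-window investment strategy attains the optimal growth rate in every stationary and ergodic market with integrable log-returns. Portfolios are rounded, in the analysis only, to a finite set. The theorem then reduces to the estimation of finitely many bounded conditional expectations, and no theory of log-optimal portfolios is needed. The argument extends to radial and to continuous kernels. An example shows that the extension to arbitrary measurable kernels, as originally stated, is false.

*Key words and phrases:* log-optimal investment, kernel estimation, ergodic processes.

## 1 Introduction

The aim of this note is to prove the main theorem of Györfi, Lugosi, and Udina [11, Theorem 1], for the same strategy and under the same assumptions, from textbook facts of probability.

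The original proof follows the portfolios of each elementary strategy to their limit. It needs weak convergence of empirical conditional distributions, two theorems of Algoet and Cover [4] on the continuity of log-optimal investment, Breiman's generalized ergodic theorem, the pointwise differentiation theorem for arbitrary measures, and a submartingale argument. The matching upper bound on the growth rate is quoted from earlier work.

The proof below never asks whether the portfolios converge. Rounding a portfolio upwards to a grid and normalizing it costs almost nothing, uniformly over all market vectors. After rounding, an investor chooses among finitely many actions with bounded rewards, and an elementary strategy picks an action whose estimated reward is nearly the largest. Its shortfall is therefore bounded by the errors of a few scalar averages. This removes the tools just listed and gives the upper bound along the way. The proof also closes a gap in the original argument.

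Section 2 fixes the model and reviews earlier work. Section 3 defines the strategies and states the results. Section 4 contains the proofs.

## 2 Setup, mathematical model

There are $d$ assets. In period $t$, money held in asset $j$ is multiplied by $X_t^{(j)}$. The vectors $X_t=(X_t^{(1)},\dots,X_t^{(d)})$, $t\in\mathbb Z$, form a stationary and ergodic process with

$$\mathbb E|\log X_0^{(j)}|<\infty,\qquad j=1,\dots,d. \tag{1}$$

In particular, their components are almost surely positive. Write $X_i^t=(X_i,\dots,X_t)$, and let $\Delta_d$ be the simplex of probability vectors, called *portfolios*. A *strategy* $\mathbf B$ chooses $b_t\in\Delta_d$ as a measurable function of $X_1^{t-1}$. Its wealth and average growth rate are

$$S_n(\mathbf B)=\prod_{t=1}^n\langle b_t,X_t\rangle,\qquad W_n(\mathbf B)=\frac1n\log S_n(\mathbf B).$$

The optimal growth rate is

$$W^*=\mathbb E\Big\{\max_{b(\cdot)}\mathbb E\big\{\log\langle b(X_{-\infty}^{-1}),X_0\rangle\mid X_{-\infty}^{-1}\big\}\Big\}.$$

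Equivalently, it is the supremum of $\mathbb E\log\langle b,X_0\rangle$ over portfolios $b$ that are measurable functions of $X_{-\infty}^{-1}$. A strategy is *universal* if $W_n(\mathbf B)\to W^*$ almost surely for every stationary and ergodic market satisfying (1).

The optimality of $W^*$ is due to Algoet and Cover [4]. Algoet [2] constructed universal strategies, and Györfi and Schäfer [12] completed the analysis of a histogram-based one. The kernel-based strategy was introduced in [11]. The later proofs for such strategies that I know keep the plan of [11]; see Li, Huang, and Hoi [13] and, for squared loss, Biau, Bleakley, Györfi, and Ottucsák [5].

Several ingredients below are borrowed. The comparison of a mixture with its components is the one in [11]. Algoet [2] noted that universal prediction yields universal investment, and he also kept portfolios away from the boundary of the simplex. Martingale differences are used as in Algoet [3]. Bounding a decision loss by an estimation error is the plug-in argument of pattern recognition [6, Chapter 2]. Lemmas 1 and 2 are essentially known and are credited where they appear. The contribution here is the reduction by rounding, which makes these elementary facts sufficient for the unmodified strategy.

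## 3 Kernel-based investment strategies

For positive integers $k,\ell$, let $r_{k,\ell}=c/\ell$, where $c>0$ may depend on $k$ and $d$. Put $Z_t=X_{t-k}^{t-1}\in\mathbb R^{kd}$ and, with $\|\cdot\|$ the Euclidean norm,

$$J_t=\{i:\ k<i<t,\ \|Z_i-Z_t\|\le r_{k,\ell}\}.$$

In period $t$ the elementary strategy, or *expert*, $\mathbf H^{(k,\ell)}$ uses a portfolio

$$h_t\in\arg\max_{b\in\Delta_d}\sum_{i\in J_t}\log\langle b,X_i\rangle, \tag{2}$$

taken to be uniform when $J_t$ is empty. Ties may be broken by any measurable rule. Given weights $q_{k,\ell}>0$ summing to one, the strategy $\mathbf B^K$ entrusts the share $q_{k,\ell}$ of its initial capital to $\mathbf H^{(k,\ell)}$. Thus

$$S_n(\mathbf B^K)=\sum_{k,\ell}q_{k,\ell}\,S_n(\mathbf H^{(k,\ell)}). \tag{3}$$

**Theorem 1** (Györfi, Lugosi, and Udina [11]). *For every stationary and ergodic market satisfying (1), $W_n(\mathbf B^K)\to W^*$ almost surely.*

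**Remark.** (RADII.) The proof works for any positive radii such that $r_{k,\ell}\to0$ as $\ell\to\infty$ for each $k$.

**Remark.** (THE RANDOM CENTER.) To reach its equation (5), the proof in [11] applies the ergodic theorem to a window with a fixed center and then substitutes a center that depends on the data. The exceptional null set depends on the center, so this step needs a justification. Lemma 1 below deals with the difficulty, even when the boundary of the window has positive probability.

More generally, given Borel kernels $K_k:\mathbb R^{kd}\to[0,\infty)$, one may replace the sum in (2) by

$$\sum_{k<i<t}K_k\big(\ell(Z_i-Z_t)\big)\log\langle b,X_i\rangle .$$

Theorem 2 of [11], whose proof is sketched there, asserts universality whenever

$$c_1\phi_k(\|y\|)\le K_k(y)\le c_2\phi_k(\|y\|),\qquad \phi_k(+0)>0,\qquad \lim_{u\to\infty}u^{kd}\phi_k(u)=0 \tag{4}$$

for some $c_1,c_2>0$ and non-increasing $\phi_k:[0,\infty)\to[0,\infty)$. (The exponent is printed there as $d$. I use the dimension $kd$, which the differentiation lemma invoked there requires.) With either exponent the assertion is false.

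**Proposition 1.** *There exist Borel kernels with $\mathbb I_{\{\|y\|\le1\}}\le K_k(y)\le3\,\mathbb I_{\{\|y\|\le1\}}$ and positive weights $q_{k,\ell}$ for which the kernel-based strategy is not universal.*

Mild regularity restores the conclusion.

**Theorem 2.** *Suppose that each $K_k$ satisfies (4) and is either continuous or equal to $\phi_k(\|\cdot\|)$. Then the kernel-based strategy is universal.*

## 4 Proofs

The proof of Theorem 1 takes four standard facts for granted:

- Birkhoff's ergodic theorem;
- the strong law of large numbers for bounded martingale differences;
- Lévy's theorem that $\mathbb E\{Y\mid X_{-k}^{-1}\}\to\mathbb E\{Y\mid X_{-\infty}^{-1}\}$ in $L^1$ for bounded $Y$;
- the density of compactly supported continuous functions in $L^1(\mu)$, for a probability measure $\mu$ on $\mathbb R^D$.

We begin with three lemmas on averages, none of which involves portfolios. Let $B(s,r)$ denote the closed ball with center $s$ and radius $r$. The first lemma is a Glivenko–Cantelli theorem of a classical type; see Ranga Rao [14], and Adams and Nobel [1] for general Vapnik–Chervonenkis classes. For balls a direct argument suffices.

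**Lemma 1.** *Let $(Z_i,Y_i)$ be a stationary and ergodic process in $\mathbb R^D\times[-1,1]$, and set*

$$\nu_n(C)=\frac1n\sum_{i=1}^nY_i\,\mathbb I_C(Z_i)-\mathbb E\{Y_0\,\mathbb I_C(Z_0)\}.$$

*Almost surely, $\nu_n(C)\to0$ uniformly over all closed balls $C$.*

**Proof.** The condition $\|z-s\|^2\le r^2$ is a homogeneous linear inequality in $(z,\|z\|^2,1)$. So it is enough to treat, in every dimension, the sets $H_u=\{z:\langle u,z\rangle\ge0\}$. We show by induction on $\dim L$ that, for each linear subspace $L$, almost surely $\sup_u|\nu_n(L\cap H_u)|\to0$.

By projecting and rescaling, we may take $u$ to be zero or a unit vector of $L$. The ergodic theorem covers $u=0$, and hence the case $\dim L=0$.

Fix $\varepsilon>0$. For each unit vector $v\in L$ choose $\delta_v>0$ so small that $E_v=\{z:0<|\langle v,z\rangle|\le\delta_v\|z\|\}$ satisfies $\mathbb P\{Z_0\in E_v\}\le\varepsilon$. Let $\|u-v\|<\delta_v$. For $z\notin E_v$, either $z\in v^\perp$, or $\langle u,z\rangle$ and $\langle v,z\rangle$ have the same nonzero sign. Therefore

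$$|\nu_n(L\cap H_u)|\le|\nu_n(L\cap\{\langle v,\cdot\rangle>0\})|+\sup_{u'}|\nu_n(L\cap v^\perp\cap H_{u'})|+\frac1n\sum_{i=1}^n\mathbb I_{E_v}(Z_i)+\varepsilon .$$

The right side does not depend on $u$. By the ergodic theorem and the induction hypothesis, its limit is almost surely at most $2\varepsilon$. Finitely many of the sets $\{u:\|u-v\|<\delta_v\}$ cover the unit sphere of $L$, and $\varepsilon$ is arbitrary. ∎

The second lemma and its covering proof are standard in kernel regression; see Devroye and Wagner [7] and Spiegelman and Sacks [15]. Throughout, $0/0=0$.

**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb R^D$ and let $g\in L^1(\mu)$. Then*

$$T_rg(s):=\frac{\int_{B(s,r)}g\,d\mu}{\mu(B(s,r))}$$

*converges to $g$ in $L^1(\mu)$ as $r\to0$.*

**Proof.** The denominator is positive on the support of $\mu$, so the claim is clear for bounded uniformly continuous $g$. Such functions are dense, so it remains to bound the operators $T_r$ uniformly in $r$.

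A ball of radius $r$ is covered by $N$ cubes of diameter $r$, where $N$ depends only on $D$. If $s$ lies in such a cube $Q$, then $Q\subset B(s,r)$. Hence $\int_Q\mu(ds)/\mu(B(s,r))\le1$, and by Fubini's theorem

$$\int|T_rg|\,d\mu\le\int|g(z)|\int_{B(z,r)}\frac{\mu(ds)}{\mu(B(s,r))}\,\mu(dz)\le N\int|g|\,d\mu .\qquad∎$$

**Lemma 3.** *Let $Y_t=f(X_t)$ with $f$ bounded and measurable, and put*

$$M_t=\mathbb E\{Y_t\mid X_{-\infty}^{t-1}\},\qquad \widehat M_t=\frac{\sum_{i\in J_t}Y_i}{|J_t|}.$$

*Then $\frac1n\sum_{t=1}^n|\widehat M_t-M_t|$ converges almost surely to a constant $e_{k,\ell}$, and $\lim_{k\to\infty}\lim_{\ell\to\infty}e_{k,\ell}=0$.*

**Proof.** We may assume $|f|\le1$. Let $\mu$ be the law of $Z_0$, and put $r=r_{k,\ell}$, $p(s)=\mu(B(s,r))$, and $g(z)=\mathbb E\{Y_0\mid Z_0=z\}$. Lemma 1, applied to the constant $1$ and to $Y_i$, gives almost surely

$$\frac{|J_t|}{t}=p(Z_t)+o(1),\qquad \frac1t\sum_{i\in J_t}Y_i=p(Z_t)\,T_rg(Z_t)+o(1).$$

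So for each $\eta>0$, the bounded difference $\widehat M_t-T_rg(Z_t)$ tends to zero along the periods with $p(Z_t)\ge\eta$. The other periods have limiting frequency $\mathbb P\{p(Z_0)<\eta\}$, which vanishes as $\eta\to0$. Thus

$$\frac1n\sum_{t=1}^n|\widehat M_t-T_rg(Z_t)|\to0\quad\text{almost surely.} \tag{5}$$

The ergodic theorem now gives the first claim, with $e_{k,\ell}=\mathbb E|T_rg(Z_0)-M_0|$. By Lemma 2, $\lim_\ell e_{k,\ell}=\mathbb E\big|\mathbb E\{Y_0\mid X_{-k}^{-1}\}-M_0\big|$. This tends to zero as $k\to\infty$ by Lévy's theorem. ∎

**Proof of Theorem 1.** *Rounding.* Fix a positive integer $m$. For $b\in\Delta_d$, let $\bar b$ be the portfolio proportional to the integers $\lfloor mb^{(j)}\rfloor+1$, $j=1,\dots,d$. Their sum lies between $m$ and $m+d$. Hence $\bar b$ ranges over a finite set $A$ of portfolios with positive components, and

$$\frac{b^{(j)}}{1+d/m}\le\bar b^{(j)}\le b^{(j)}+\frac1m .$$

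For every $x$ with positive components it follows, with $\|x\|_1=\sum_jx^{(j)}$, that

$$-\frac dm\le\log\langle\bar b,x\rangle-\log\langle b,x\rangle\le\rho_m(x):=\log\Big(1+\frac{\|x\|_1}{m\min_jx^{(j)}}\Big). \tag{6}$$

Since $\rho_m(x)\le\log(d+1)+2\sum_j|\log x^{(j)}|$, condition (1) and dominated convergence give $\mathbb E\rho_m(X_0)\to0$ as $m\to\infty$.

For $a\in A$, the variable $Y_t(a)=\log\langle a,X_t\rangle-\log\|X_t\|_1$ is bounded, since it lies between $\log\min_ja^{(j)}$ and $0$. Let $M_t(a)$, $\widehat M_t(a)$, and $e_{k,\ell}(a)$ be the corresponding quantities of Lemma 3, and put

$$V=\mathbb E\log\|X_0\|_1+\mathbb E\max_{a\in A}M_0(a).$$

Conditioning on the past shows that $V$ is the largest value of $\mathbb E\log\langle b,X_0\rangle$ over $A$-valued measurable functions $b$ of $X_{-\infty}^{-1}$. The left inequality in (6) therefore yields

$$V\le W^*\le V+d/m. \tag{7}$$

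*An arbitrary strategy.* Let $\mathbf B$ use the portfolios $b_t$, and define its shortfall in period $t$ by

$$G_t=\max_{a\in A}M_t(a)-M_t(\bar b_t)\ge0 .$$

Then

$$\log\langle\bar b_t,X_t\rangle=\Big[\log\|X_t\|_1+\max_{a\in A}M_t(a)\Big]+\Big[Y_t(\bar b_t)-M_t(\bar b_t)\Big]-G_t .$$

The first bracket is stationary and ergodic with mean $V$. The second is a bounded martingale difference, because $\bar b_t\in A$ is determined by the past. So almost surely

$$\frac1n\sum_{t=1}^n\log\langle\bar b_t,X_t\rangle=V-\frac1n\sum_{t=1}^nG_t+o(1). \tag{8}$$

By (6), (7), and (8), $\limsup_nW_n(\mathbf B)\le W^*+d/m$ for every $m$. In particular, $\limsup_nW_n(\mathbf B^K)\le W^*$ almost surely.

*An expert.* Now take $b_t=h_t$, the portfolio of $\mathbf H^{(k,\ell)}$. By (2) and the left inequality in (6),

$$\widehat M_t(\bar h_t)\ge\widehat M_t(a)-d/m\qquad\text{for all }a\in A.$$

This also holds when $J_t$ is empty, since all the estimates are then zero. Taking for $a$ a maximizer of $M_t$, we get

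$$G_t\le\frac dm+2\sum_{a\in A}|\widehat M_t(a)-M_t(a)| .$$

Insert this in (8), and apply Lemma 3, the right inequality in (6), and (7). Almost surely,

$$\liminf_{n\to\infty}W_n(\mathbf H^{(k,\ell)})\ge W^*-\frac{2d}m-\mathbb E\rho_m(X_0)-2\sum_{a\in A}e_{k,\ell}(a).$$

By (3), $W_n(\mathbf B^K)\ge W_n(\mathbf H^{(k,\ell)})+\frac1n\log q_{k,\ell}$, so the same bound holds for $\mathbf B^K$. Let $\ell\to\infty$, then $k\to\infty$, and finally $m\to\infty$. This gives $\liminf_nW_n(\mathbf B^K)\ge W^*$ almost surely, and Theorem 1 is proved. ∎

The rest of the section concerns general kernels only. Their tails are handled by the following published result.

**Lemma 4** (Greblicki, Krzyżak, and Pawlak [8]; see [9, Lemma 24.8]). *Let $K_k$ satisfy (4), let $\mu$ be a probability measure on $\mathbb R^{kd}$, and let $g\in L^1(\mu)$. Write $w_s(z)=K_k(\ell(z-s))$. Then $\int w_sg\,d\mu\big/\int w_s\,d\mu\to g(s)$ as $\ell\to\infty$, for $\mu$-almost all $s$.*

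**Proof of Theorem 2.** Let $\widehat M_t$ now be the average of the $Y_i$, $k<i<t$, with weights $w_{Z_t}(Z_i)$. The proof of Theorem 1 applies unchanged once Lemma 3 is known for this average.

In the proof of Lemma 3, take $p(s)=\int w_s\,d\mu$, which is positive on the support of $\mu$ because $\phi_k(+0)>0$. Replace $T_rg(s)$ by $\int w_sg\,d\mu/p(s)$. Lemma 4 and bounded convergence take the place of Lemma 2. In place of Lemma 1 we need that, almost surely, $\sup_s|\int w_s\,d\nu_n|\to0$ for the signed measures $\nu_n$ defined there.

If $K_k=\phi_k(\|\cdot\|)$, then $\int w_s\,d\nu_n=\int_0^{\phi_k(0)}\nu_n(\{w_s>u\})\,du$. These level sets are closed or open balls, and an open ball is an increasing union of closed ones. So Lemma 1 gives the claim.

If $K_k$ is continuous, then it is bounded and uniformly continuous, since it vanishes at infinity. Given $\varepsilon>0$, choose finitely many disjoint cubes $Q_j$ such that every $w_s$ varies by at most $\varepsilon$ on each of them and the complement $C$ of their union has $\mu(C)\le\varepsilon$. Then

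$$\sup_s\Big|\int w_s\,d\nu_n\Big|\le2\varepsilon+\|K_k\|_\infty\Big(\sum_j|\nu_n(Q_j)|+\frac1n\sum_{i=1}^n\mathbb I_C(Z_i)+\varepsilon\Big).$$

By the ergodic theorem, the limit of the right side is almost surely at most $2\varepsilon(1+\|K_k\|_\infty)$. ∎

**Proof of Proposition 1.** Like the example in [1, Section 1.2], the construction uses a process in which one observation determines the whole past. Let $\xi_t$, $t\in\mathbb Z$, be independent fair bits, and let $\theta_t$ have the binary expansion $0.\xi_t\xi_{t-1}\xi_{t-2}\dots$. Each $\theta_t$ is uniform on $(0,1)$, and so almost surely irrational. Take $d=5$ and

$$X_t=(\theta_t,\ \theta_t^2,\ \theta_t^3,\ 1+\xi_t,\ 2-\xi_t).$$

This market is stationary and ergodic and satisfies (1). Equal shares in the last two assets always return $3/2$, so $W^*\ge\log(3/2)$.

We claim that for $i<t$ the bit $\xi_i$ can be read from $\ell(Z_i-Z_t)$ without knowing $\ell$, $i$, or $t$. Put $u=\theta_{i-1}$ and $v=\theta_{t-1}$. The numbers $2^jv \bmod 1$, $j\ge0$, are distinct, and $u$ is the one with $j=t-i$. So $u\ne v$, and the pair $(u,v)$ determines $t-i$. It therefore determines $\xi_i$, which is binary digit number $t-i$ of $v$. Moreover, three fixed coordinates of $\ell(Z_i-Z_t)$ are

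$$\ell(u-v)\cdot\big(1,\ u+v,\ (u+v)^2-uv\big).$$

They determine $u+v$, $uv$, and the sign of $u-v$, hence $(u,v)$.

This decoding, extended by zero where it fails, defines a Borel function $\chi_k:\mathbb R^{5k}\to\{0,1\}$. Almost surely, $\chi_k(\ell(Z_i-Z_t))=\xi_i$ for all $\ell$ and all $i<t$. Set

$$K_k(y)=(1+2\chi_k(y))\,\mathbb I_{\{\|y\|\le1\}} .$$

The expert $\mathbf H^{(k,\ell)}$ then gives weight $1+2\xi_i$ to each period $i$ in the window $J_t$ of radius $1/\ell$.

Since $\xi_0$ is independent of $Z_0$, relation (5) holds for $Y_t=\xi_t$ with $g\equiv1/2$. Hence, outside a set of periods of frequency zero, the proportion of $i\in J_t$ with $\xi_i=1$ exceeds $2/5$. The weighted proportion $\pi$ then exceeds $2/3$.

In such a period the expert avoids the first three assets, which are strictly dominated. Its share $\beta$ in the fourth maximizes $\pi\log(1+\beta)+(1-\pi)\log(2-\beta)$ over $[0,1]$. This function is increasing, so $\beta=1$ and the return is $1+\xi_t$. In all other periods the return is at most $2$. Consequently,

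$$\limsup_{n\to\infty}W_n(\mathbf H^{(k,\ell)})\le\log\sqrt2<\log1.45\quad\text{almost surely.}$$

Thus $C_{k,\ell}=\sup_nS_n(\mathbf H^{(k,\ell)})/1.45^n$ is almost surely finite. Choose constants $\gamma_{k,\ell}\ge1$ with $\mathbb P\{C_{k,\ell}>\gamma_{k,\ell}\}\le2^{-k-\ell}$, and take $q_{k,\ell}$ proportional to $2^{-k-\ell}/\gamma_{k,\ell}$. By the Borel–Cantelli lemma, $\sum q_{k,\ell}C_{k,\ell}<\infty$ almost surely. By (3), the growth rate of the mixture is at most $\log1.45<W^*$. ∎

**Remark.** (SOURCE OF THE MIXING STEP.) The method of combining an array of simple experts, used in (3), was developed for related prediction problems by Györfi, Lugosi, and Morvai [10], among others.
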